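\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Convergence for Triplet BCM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lawlor and Zucker that the
triplet BCM learning rule converges with probability one, and that its stable states are
selective for one component of a mixture. One argument covers the full-rank and low-rank
rules, projection included. It uses the convergence of a single martingale and an
elementary lemma on sequences. The original wording suggests that the limit is always
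selective. We show that this is false, and prove a substitute: under nondegenerate noise,
the limit is almost surely selective or zero.
\end{abstract}

A neuron has to learn from its inputs as they arrive. The rule of Bienenstock, Cooper and
Munro \cite{bcm} does so, and Intrator and Cooper \cite{ic} showed that on linearly
independent patterns its stable states respond to exactly one pattern. Lawlor and Zucker
\cite{lz,lznips} extended the rule to noisy mixtures by giving each update three samples
from one component. Their main theorem \cite[Theorems 5.3 and 5.4]{lz} concerns the
convergence of this triplet rule with probability one.

Our main result is a simpler proof of that theorem. The difficulties are a projection
that keeps the weights bounded and, in low rank, a shrinkage term that is not summable.
The proof in \cite{lz} appeals to a general theorem of Delyon \cite{delyon}, once in full
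rank and twice more in low rank. The ODE method \cite{benaim,ky,mhkc} offers another
route, through interpolated trajectories, the limit sets of a flow, and a constrained
equation at the boundary. Supermartingale proofs for gradient methods \cite{rs,bt} are
more direct, but the usual estimate charges the shrinkage an error that need not be
summable here, and the projection needs its own treatment.

We use none of these theories. Once the noise is subtracted, each late step away from the
critical points raises the objective $R$ in proportion to the length of the step. This is
as true of a projection step as of a gradient step. It follows that $R$ converges along
the sequence, and that a small perturbation $R+\kappa f$ does too. Subtracting, $f$
converges, and there are enough functions $f$ to force the weights to converge.

The subtraction of the noise and the idea of following the levels of $R$ come from
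Delyon's proof, as presented in \cite{lz}. Comparing the gain in the objective with the
length of the step is familiar from Absil, Mahony and Andrews \cite{ama}. Our
contribution is to absorb the projection into that comparison and to finish by perturbing
$R$.

The article proceeds in four steps:
\begin{itemize}
\item the mixture model, and the stable points of the expected update;
\item the learning rule, the theorem, and a necessary correction to its wording;
\item the proof of convergence with probability one;
\item a supplement, with no counterpart in \cite{lz}, showing that noise excludes limits
that respond to several components.
\end{itemize}

\section{Notation for Mixture Models}

Let $\sum_{k=1}^K\alpha_kP_k$ be a mixture on $\R^N$ with all $\alpha_k>0$. We assume
that each $P_k$ has finite second moments and that the means $\mu_1,\dots,\mu_K$ are
linearly independent. Let $W$ be their span and $Q$ the orthogonal projection onto
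$W^\perp$. A \emph{triplet} $(d^1,d^2,d^3)$ is obtained by choosing $k$ with probability
$\alpha_k$ and drawing three independent samples from $P_k$.

For a weight vector $m$, let $c_k=\ip{m}{\mu_k}$ be its expected response to component
$k$. The $c_k$ are linear coordinates on $W$. With $M=\sum_k\alpha_k\mu_k\mu_k^T$, the
threshold, the objective and its gradient are
\begin{gather*}
\theta(m)=m^TMm=\sum_k\alpha_kc_k^2,\qquad
R(m)=\frac13\sum_k\alpha_kc_k^3-\frac14\theta^2,\\
h(m)=\nabla R(m)=\sum_k\alpha_kc_k(c_k-\theta)\mu_k\in W .
\end{gather*}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\section{Stable Points of the Expected Update}

For $S\subset\{1,\dots,K\}$ put $\alpha_S=\sum_{k\in S}\alpha_k$. Let $z_S\in W$ be the
vector with $c_k=1/\alpha_S$ for $k\in S$ and $c_k=0$ otherwise, so that
$z_\emptyset=0$. Let $Z$ be the set of these $2^K$ points. We call $z_S$ \emph{selective}
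if $|S|=1$ and \emph{mixed} if $|S|\ge2$. The following classification is classical. We
include a proof, which does not require the $\alpha_k$ to be distinct.

\begin{thm}[Intrator and Cooper \cite{ic}]\label{stable}
The zeros of $h$ in $W$ are the points of $Z$. For the equation $\dot m=h(m)$ on $W$, the
selective points are asymptotically stable and the others are unstable.
\end{thm}

\begin{proof}
By linear independence, $h(m)=0$ if and only if every $c_k$ is $0$ or $\theta$. If
$S=\{k:c_k\ne0\}$ is nonempty, this gives $\theta=\alpha_S\theta^2$, so
$\theta=1/\alpha_S$. Conversely, each $z_S$ satisfies the condition.

The second derivative of $R$ at $z_S$ in a direction $v\in W$ with coordinates $v_k$ is
\[
2\theta\sum_{k\in S}\alpha_kv_k^2-2\theta^2\Big(\sum_{k\in S}\alpha_kv_k\Big)^2
-\theta\sum_k\alpha_kv_k^2 .
\]
If $|S|=1$, the first two terms cancel and the form is negative definite. If $|S|\ge2$,
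it is positive at any nonzero $v$ supported on $S$ with $\sum_k\alpha_kv_k=0$.
Linearization settles both cases. Finally,
$R(tz_{\{1\}})=(t^3/3-t^4/4)/\alpha_1^2>0$ for small $t>0$. A trajectory from such a
point must leave any closed ball about $0$ containing no other zero of $h$, since
otherwise $\dot R=|h|^2$ would stay above a positive constant. So $0$ is unstable.
\end{proof}

We need one more property of $R$: shrinking a large weight vector increases it. If
$\theta>1/\alpha_{\min}$, where $\alpha_{\min}=\min_k\alpha_k$, then
$c_k^2\le\theta/\alpha_k<\theta^2$ for all $k$. Hence
\begin{equation}\label{radial}
\ip{h(m)}{m}=\sum_k\alpha_kc_k^2(c_k-\theta)<0
\qquad\text{when }\theta(m)>1/\alpha_{\min}.
\end{equation}

\section{The Triplet BCM Rule}

Fix any $r>1/\alpha_{\min}$. Let $B$ be the closed unit ball of the norm
$|m|_B=(m^T(M+Q)m/r)^{1/2}$, and let $\pi(y)=y/\max(1,|y|_B)$ be the radial projection
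onto $B$. The set $Z$ lies in the interior of $B$.

\begin{defin}[Triplet BCM \cite{lz}]
Given independent triplets $(d_n^1,d_n^2,d_n^3)$ and a starting point $m_0\in B$, put
\begin{align}
G_n(m)&=\ip{m}{d_n^2}\big(\ip{m}{d_n^3}-\theta(m)\big)\,d_n^1,\nonumber\\
m_n&=\pi\big((1-\gamma_n\delta_n)m_{n-1}+\gamma_nG_n(m_{n-1})\big).\label{rule}
\end{align}
Here $\gamma_n>0$, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and
$0\le\delta_n\to0$. If $K<N$ we also require $\sum\gamma_n\delta_n=\infty$.
\end{defin}

The full-rank rule is the case $K=N$, $\delta_n=0$. In low rank we use the factor
$1-\gamma_n\delta_n$ analyzed in \cite[Section 6.2]{lz}; it is printed as $1-\delta_n$ in
Definition 5.2 there. A random start independent of the data is covered by conditioning,
and a start outside $B$ enters $B$ in one step.

The three samples are independent given their component. Therefore $E\,G_n(m)=h(m)$, and
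$G_n$ and its Jacobian satisfy
\begin{equation}\label{moment}
\sup_{m\in B}\big(|G_n(m)|+\|DG_n(m)\|\big)\le C\,|d_n^1|\,|d_n^2|\,(1+|d_n^3|)\in L^2 .
\end{equation}

\begin{thm}[Lawlor and Zucker]\label{main}
Let $K\le N$. With probability one, $m_n$ converges to a point of $Z$. The points of $Z$
that are stable for the expected update are exactly those whose vector of expected
responses $(E_{P_k}\ip{m}{d})_k$ equals $\alpha_i^{-1}e_i$ for some $i$.
\end{thm}

The second assertion is Theorem \ref{stable}, and the first is proved in Section
\ref{sa}. These are the two conclusions argued for in \cite{lz}: convergence to the zeros
of $\nabla R$, and identification of the stable zeros. Theorems 5.3 and 5.4 there are
worded as though the limit were always a stable zero. Read that way they are false.

\begin{example}\label{counter}
For every mixture $G_n(0)=0$, so $m_0=0$ never moves. A whole interval of starting points
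can also lead to $0$. Take $K=N=1$, $P_1$ uniform on $[\frac12,\frac32]$, $\delta_n=0$
and $\gamma_n\le\frac16$. The update multiplies any $m\in[-1,0)$ by
\[
1-\gamma_n|m|\,d_n^1d_n^2\,(d_n^3+|m|)\in(0,1),
\]
so the weights stay negative and cannot approach the selective point $1$. Mixed limits
occur as well. If $K=N$, $\delta_n=0$ and every $P_k$ is a point mass, then
$G_n(z_S)=0$ for all $S$, so every point of $Z$ is fixed.
\end{example}

Noise thus cannot rule out the zero limit. It does rule out the mixed ones.

\begin{thm}\label{noise}
If at least one $P_k$ has nonsingular covariance, then with probability one the limit of
$m_n$ is selective or zero.
\end{thm}

This is proved in Section \ref{mixed} and is not used for Theorem \ref{main}.

\section{Stochastic Approximation}\label{sa}

\subsection{A Lemma on Sequences}

\begin{lem}\label{seq}
Let $R:\R^N\to\R$ be continuous, $Z$ a nonempty finite set, and $x_n$ a bounded sequence
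with $x_n-x_{n-1}\to0$. Suppose that for every $\rho>0$ there is a $\kappa>0$ such that
\begin{equation}\label{gain}
R(x_n)-R(x_{n-1})\ge\kappa\,|x_n-x_{n-1}|
\end{equation}
for all large $n$ with $\dist(x_n,Z)\ge\rho$. Then $x_n$ converges.
\end{lem}

\begin{proof}
Call a continuous function $F$ \emph{rising} if, for every $\rho>0$, we have
$F(x_n)\ge F(x_{n-1})$ for all large $n$ with $\dist(x_n,Z)\ge\rho$. If $F$ is rising,
then $F(x_n)$ converges. Otherwise choose $a\notin F(Z)$ strictly between its lower and
upper limits. Then $F(x_n)<a\le F(x_{n-1})$ infinitely often. A limit point $x$ of these
$x_n$ lies in $Z$ because $F$ is rising, and has $F(x)=a$ because the steps tend to zero.
This is a contradiction.

Now suppose that $x_n$ has two limit points $p\ne q$. Choose $0<u<v<|p-q|$ so that the
shell $\{u\le|x-p|\le v\}$ misses $Z$, and put
\[
f(x)=\min\big(v,\max(u,|x-p|)\big).
\]
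This function is $1$-Lipschitz, and for some $\rho>0$ it is constant on the ball of
radius $2\rho$ about each point of $Z$. Take the $\kappa$ belonging to this $\rho$, and
let $n$ be large. If $\dist(x_n,Z)\ge\rho$, then $R+\kappa f$ does not decrease at step
$n$, by \eqref{gain}. If not, it has the same increment as $R$. Since $R$ is rising, so
is $R+\kappa f$. Both converge along $x_n$, and hence $f(x_n)$ converges. But $f(p)=u$
and $f(q)=v$.
\end{proof}

\subsection{Full Rank and Low Rank}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: subtract the noise.} The vectors $\xi_n=G_n(m_{n-1})-h(m_{n-1})$ are
martingale differences, bounded in $L^2$ by \eqref{moment}. Since
$\sum\gamma_n^2<\infty$, the series $\sum\gamma_n\xi_n$ converges almost surely. Fix an
outcome for which it does. The rest of the proof is deterministic.

Write the argument of $\pi$ in \eqref{rule} as $y_n=(1+s_n)m_n$, where
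$s_n=\max(0,|y_n|_B-1)$. As $\gamma_n\xi_n\to0$, we have $y_n-m_{n-1}\to0$, and so
$s_n\le|y_n-m_{n-1}|_B\to0$. Put $x_n=m_n+\sum_{j>n}\gamma_j\xi_j$. Then $m_n$ and
$m_{n-1}$ are both $x_n+o(1)$, and
\begin{equation}\label{step}
x_n-x_{n-1}=\gamma_nh(m_{n-1})-\gamma_n\delta_nm_{n-1}-s_nm_n .
\end{equation}

\emph{Step 2: all limit points lie in $W$.} There is nothing to prove if $K=N$. Otherwise
let $a_n=\gamma_n\delta_n+s_n$ and $w_n=\prod_{j\le n}(1+a_j)$, which increases to
infinity. Since $Qh=0$, equation \eqref{step} gives
$(1+a_n)Qx_n=Qx_{n-1}+a_n\,o(1)$, that is,
\[
w_nQx_n-w_{n-1}Qx_{n-1}=(w_n-w_{n-1})\,o(1).
\]
Summing and dividing by $w_n$ shows that $Qx_n\to0$.

\emph{Step 3: the gradient and the projection both raise $R$.} Since $\delta_n\to0$,
equation \eqref{step} reads
$x_n-x_{n-1}=\gamma_nh(x_n)-s_nx_n+o(\gamma_n+s_n)$. Thus
$|x_n-x_{n-1}|=O(\gamma_n+s_n)$, and by Taylor's formula
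\[
R(x_n)-R(x_{n-1})=\gamma_n|h(x_n)|^2-s_n\ip{h(x_n)}{x_n}+o(\gamma_n+s_n).
\]
Fix $\rho>0$. The $x_n$ with $\dist(x_n,Z)\ge\rho$ accumulate only in $W\setminus Z$,
where $|h|^2>0$. The $x_n$ with $s_n>0$ accumulate only in $W\cap\partial B$, where
$\theta=r$ and so $-\ip{h(x)}{x}>0$ by \eqref{radial}. By compactness there is a $b>0$
such that
\begin{equation}\label{ascent}
R(x_n)-R(x_{n-1})\ge b\,(\gamma_n+s_n)
\end{equation}
for all large $n$ with $\dist(x_n,Z)\ge\rho$. This implies \eqref{gain}, so $x_n$
converges by Lemma \ref{seq}, and $m_n$ has the same limit. If the limit were outside
$Z$, then \eqref{ascent} and $\sum\gamma_n=\infty$ would give $R(x_n)\to\infty$, which is
impossible.
\end{proof}

The discussion in \cite[Section 6.2]{lz} also uses a variant that projects the components
in $W$ and $W^\perp$ separately, each radially onto its own ball. The same proof applies,
with $s_n(I-Q)m_n+s_n'Qm_n$ in place of $s_nm_n$. Step 2, with $s_n'$ for $s_n$, gives
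$Qm_n\to0$. Hence $s_n'=0$ eventually, and Step 3 is unchanged.

\section{Noise Excludes the Mixed States}\label{mixed}

Results on avoiding unstable points go back to Pemantle \cite{pemantle} and Brandi\`ere
and Duflo \cite{bd}; see also \cite{rt,mhkc}. We argue directly, so as to need no further
assumptions on the moments, the step sizes or the shrinkage. Redrawing one late triplet
rarely changes the limit, yet near a mixed point it has a fixed chance of separating the
two runs. Comparing two runs near a saddle is an idea of Jin et al.\ \cite{jin}. A change
of variables similar to ours removes the noise from the linearization in Qiu et al.\
\cite{qiu}.

\begin{proof}[Proof of Theorem \ref{noise}]
Let $z$ be a mixed point and $A$ the event that $m_j\to z$. By Theorem \ref{main} it
suffices to show that $\Pr(A)=0$. We saw in Theorem \ref{stable} that $H=\nabla^2R(z)$
has a positive eigenvalue. Let $\lambda$ be the smallest positive one, and $U$ the
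orthogonal projection onto the sum of the eigenspaces with positive eigenvalues.

\emph{Step 1: a cone of escape.} Given a component with nonsingular covariance, the
factors $\ip{z}{d^2}$, $\ip{z}{d^3}-\theta(z)$ and $Ud^1$ are independent, and each is
nonzero with positive probability. So $UG_1(z)$ is not almost surely zero. Its mean is
$Uh(z)=0$, so it is not constant. Hence for some $\epsilon\in(0,1]$ the functions
\[
\ell(v)=|Uv|-\epsilon|v-Uv|,\qquad p(m)=\Pr\big(\ell(G_1(m)-G_2(m))>0\big)
\]
satisfy $p(z)>0$. By Fatou's lemma, $p$ is lower semicontinuous. Moreover,
\begin{equation}\label{cone}
\ell(v+\gamma\tilde Hv)\ge\ell(v)\quad\text{if }\ \ell(v)>0,\ \
0<\gamma\le1/\|H\|,\ \ \|\tilde H-H\|\le\epsilon\lambda/4 .
\end{equation}
Indeed, $\ell(v+\gamma Hv)\ge\ell(v)+\gamma\lambda|Uv|$, the function $\ell$ is
$2$-Lipschitz, and $|v|\le2|Uv|/\epsilon$.

\emph{Step 2: redraw one triplet.} Given $n$, let $m_j'$ be the run in which the $n$th
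triplet alone is replaced by an independent copy. Define $G_n'$ and $A'$ accordingly, and
put $\Delta_j=m_j-m_j'$. For $j>n$ let $J_j$ and $H_j$ be the averages of $DG_j$ and
$\nabla^2R$ over the segment from $m_{j-1}'$ to $m_{j-1}$. Then $H_j$ is the conditional
mean of $J_j$ given the past of both runs, so
\[
\Pi_n=I,\qquad \Pi_j=\big(I+\gamma_j(J_j-H_j)\big)\Pi_{j-1}
\]
defines a martingale. By \eqref{moment}, its Frobenius norm satisfies
$E\|\Pi_j\|_F^2\le(1+C'\gamma_j^2)E\|\Pi_{j-1}\|_F^2$ with $C'$ independent of $n$ and
$j$. Hence
\begin{equation}\label{product}
E\|\Pi_j-I\|_F^2=E\|\Pi_j\|_F^2-N\le N\Big(\exp\Big(C'\sum_{i>n}\gamma_i^2\Big)-1\Big).
\end{equation}

Fix a small $\rho>0$. Let $\Omega_n$ be the event that $A$ and $A'$ both occur and that
$|m_j-z|$, $|m_j'-z|$ and $\|\Pi_j-I\|$ are at most $\rho$ for all $j\ge n$. We claim
that $\Pr(A\setminus\Omega_n)\to0$. Let $q_n$ be the conditional probability of $A$ given
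the first $n-1$ triplets. L\'evy's zero--one law gives $E|1_A-q_n|\to0$, and
$E|1_{A'}-q_n|=E|1_A-q_n|$ by symmetry, so $\Pr(A\setminus A')\to0$. The two runs have
the same law, and the probability that a run converges to $z$ but is farther than $\rho$
from $z$ at some time $j\ge n$ tends to zero. Doob's maximal inequality and
\eqref{product} take care of $\Pi_j$. This proves the claim.

\emph{Step 3: compare the runs.} For small $\rho$, the projection does not act on
$\Omega_n$ at any time $j\ge n$. There we have
$\Delta_n=\gamma_n(G_n-G_n')(m_{n-1})$ and
$\Delta_j=(I+\gamma_j(J_j-\delta_jI))\Delta_{j-1}$ for $j>n$. So
$v_j=\Pi_j^{-1}\Delta_j$ satisfies
\[
v_j=v_{j-1}+\gamma_j\tilde H_jv_{j-1},\qquad
\tilde H_j=\Pi_j^{-1}(H_j-\delta_jI)\Pi_{j-1}=H+O(\rho+\delta_j),
\]
with a deterministic implied constant. If $\rho$ is small enough and $n$ is large,
\eqref{cone} shows that $\ell(v_j)$ never decreases once it is positive. But $v_j\to0$ on
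$\Omega_n$, so $\ell(\Delta_n)\le0$ there. Thus $\Omega_n$ is disjoint from the event
$D_n=\{\ell((G_n-G_n')(m_{n-1}))>0\}$, and $\Pr(A\cap D_n)\to0$. On the other hand,
conditioning on the first $n-1$ triplets gives
\[
\Pr(A\cap D_n)=E[q_n1_{D_n}]+o(1)=E[1_A\,p(m_{n-1})]+o(1).
\]
By Fatou's lemma the lower limit of the right side is at least $p(z)\Pr(A)$. Hence
$\Pr(A)=0$.
\end{proof}

\section{Conclusion}

The convergence of triplet BCM, in full and low rank, follows from one convergent
martingale and the inequality \eqref{ascent}. The mixture needs only linearly independent
means and finite variances, and any projection level $r>1/\alpha_{\min}$ will do. If one
component has nonsingular covariance, a neuron whose weights do not vanish almost surely
becomes selective for one component. By Example \ref{counter}, the exception for
vanishing weights cannot be removed. Ocker and Buice \cite{ob} found a similar basin for
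the zero state in the expected dynamics of a related Hebbian rule.

\end{document}
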